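\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cp}{C_{\mathrm{piv}}}
\newcommand{\Cl}{C_{\mathrm{LU}}}

\title{Online Bruhat decomposition in an arbitrary sweep order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bruhat decomposition extends LU decomposition to matrices that need pivoting. It can be computed by sweeping the matrix from its upper-left corner, and a recent parallel algorithm sweeps by antidiagonals. We ask how the arithmetic cost depends on the sweep when the entries arrive in that order and must be eliminated on arrival. We give one deterministic algorithm for all sweeps, which is not told the sweep in advance. Over an algebraically closed field of characteristic zero, its worst-case cost on every sweep is within a factor $O(n^\varepsilon)$, for any fixed $\varepsilon>0$, of that of the best deterministic computation tree designed for that sweep. This holds even if the tree reports only the pivot positions. In this model, the antidiagonal sweep has the exponent $\omega$ of matrix multiplication, sweeps by rows or columns have exponent $3$, and a front of slope $n^\gamma$, $0\le\gamma\le1$, has exponent exactly $\gamma+\omega(1-\gamma,1,1)$. In Crout's order, LU decomposition has exponent $\omega$, while Bruhat decomposition has exponent $3$.
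\end{abstract}

\section{Introduction}

Every $n\times n$ matrix $A$ over a field $K$ can be written as $A=LEU$. Here $L$ and $U$ are non-singular lower- and upper-triangular matrices, and $E$ is a zero-one matrix with at most one non-zero entry in each row and column. This is the Bruhat decomposition in its $LEU$ form. The positions of the ones of $E$ are the \emph{pivots}.

What elimination does at position $(i,j)$ depends only on the leading $i\times j$ submatrix. The matrix can therefore be swept by any staircase front that moves away from the upper-left corner. Textbook methods advance by rows, columns or leading submatrices. The strip-recursive parallel algorithm of Evtushevskaya-Konovalova and Tiskin \cite{ET} advances by antidiagonals. Is one sweep inherently better than another?

To make the question precise, we require the computation to be \emph{online}. Entry $A_{ij}$ is revealed in round $\tau(i,j)$, and the result of elimination at $(i,j)$ is due before the next round. In this work, we determine the cost of every sweep $\tau$ up to a factor $O(n^\varepsilon)$. Our algorithms are deterministic and work over any field. Our lower bounds use no conjectures, and hold for deterministic computation trees over an algebraically closed field of characteristic zero.

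The main result is that a single algorithm is nearly optimal on every sweep (Theorem~\ref{t-opt}). We also characterise the sweeps of truly subcubic cost by a simple combinatorial parameter (Theorem~\ref{t-crit}). The following table lists the exact exponents of some particular sweeps in this model.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c}
\hline
Sweep & $\tau(i,j)$ & Bruhat & LU\\
\hline
antidiagonals & $i+j$ & $\omega$ & $\omega$\\
slope $s=\lceil n^\gamma\rceil$ & $si+j$ & $\gamma+\omega(1-\gamma,1,1)$ & $\gamma+\omega(1-\gamma,1,1)$\\
rows; columns & $i$;\ $j$ & $3$ & $3$\\
bordering & $\max(i,j)$ & $3$ & $3$\\
Crout & $\min(i,j)$ & $3$ & $\omega$\\
\hline
\end{tabular}
\end{center}

Throughout, $n\ge2$ and logarithms are binary. The cost of an algorithm is its total number of field operations and zero tests; we make no claims about communication. The number $\varepsilon>0$ is arbitrary but fixed. Implied constants may depend on $\varepsilon$ and $K$, but not on the sweep.

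\section{Existing work}

Bruhat decomposition of singular matrices goes back to Grigoriev \cite{Gri}. Malaschonok \cite{Mal} computes it offline at the cost of matrix multiplication. Dumas et al.\ \cite{DPS} identify $E$ with the rank profile matrix, which records the ranks of all leading submatrices. Pernet and Storjohann \cite{PS} compute, also offline, the part of the decomposition above the main antidiagonal. Our output format is their Bruhat generator, up to normalisation. The paper \cite{ET} studies the communication and synchronisation of two recursion schemes, with the whole input available and cubic total work.

The recursion on antidiagonal strips in Section~\ref{s-strip} is taken from \cite{ET}. Halving time in order to use fast multiplication online is due to Fischer and Stockmeyer \cite{FS}; see also van der Hoeven \cite{vdH}. Storjohann and Yang \cite{SY} use a relaxed method of this kind to solve all leading subsystems of a linear system of generic rank profile, given row by row. Van den Brand et al.\ \cite{BNS} maintain the rank of a matrix given column by column, using randomisation, at a total cost with exponent $\omega$. Neither algorithm outputs the triangular factors online. Inserting all entries one at a time into the general data structures of \cite{BNS} gives bounds above $n^3$.

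Online matrix--vector multiplication is a familiar obstacle to fast algorithms \cite{HKNS}. In algebraic models, one such product takes quadratically many operations even after preprocessing the matrix \cite{Win}. Frandsen et al.\ \cite{FHM} prove related bounds for dynamic problems, and Frandsen and Frandsen \cite{FF} extend them to dynamic rank over algebraically closed fields. A cubic bound for the row sweep is thus to be expected. For a general sweep, we need a bound that matches fast rectangular multiplication and holds for many simultaneous products. Our proof extracts second-order terms, as Strassen \cite{Str73} does. It relates a decision problem to matrix multiplication, as B\"urgisser et al.\ \cite{BKL} do offline. Charging work to a tree of time intervals follows P\u{a}tra\c{s}cu and Demaine \cite{PD}. We know of no earlier study of the online cost as a function of the sweep.

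\section{Online elimination}

\subsection{The elimination recurrence}

We call matrix positions \emph{cells}, and write $(i,j)\preceq(i',j')$ if $i\le i'$ and $j\le j'$. Process the cells in any order that extends $\preceq$. At cell $(i,j)$, form the \emph{residual}
\begin{equation}\label{e-res}
r_{ij}=A_{ij}-\sum_{\substack{(a,b)\text{ a pivot}\\ a<i,\ b<j}}X_{ib}Y_{aj}.
\end{equation}
If there is a pivot $(a,j)$ with $a<i$, put $X_{ij}=r_{ij}/Y_{aj}$ and $Y_{ij}=0$. Otherwise put $X_{ij}=0$ and $Y_{ij}=r_{ij}$, and declare $(i,j)$ a pivot if $r_{ij}\ne0$ and row $i$ has no pivot yet. Let $E$ have ones at the pivots and zeros elsewhere. We call each product $X_{ib}Y_{aj}$ in \eqref{e-res} a \emph{term}, with \emph{target} $(i,j)$ and \emph{factor cells} $(i,b)$, $(a,j)$.

\begin{definition}
Let $E$ be a \emph{subpermutation matrix}, that is, a zero-one matrix with at most one $1$ in each row and column. A cell is \emph{lower} if $E$ has a one strictly above it in its column. It is \emph{upper} if it is not lower and $E$ has a one in this cell or to its left in its row. All other cells are \emph{null}.
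\end{definition}

By construction, $X$ is supported on the lower cells, and $Y$ is supported on the upper cells and is non-zero at the pivots.

\begin{lemma}\label{l-rec}
The recurrence gives a Bruhat decomposition
\[
A=Y+XE^\top Y=LEU,\qquad L=\Id+XE^\top,\qquad U=E^\top Y+\Id-E^\top E.
\]
Conversely, let $E$ be any subpermutation matrix, and let $X$, $Y$ satisfy the conditions just stated. Then the recurrence applied to $Y+XE^\top Y$ returns $E$, $X$, $Y$.
\end{lemma}
\begin{proof}
For a pivot $(a,b)$, the product $X_{ib}Y_{aj}$ vanishes unless $a<i$ and $b\le j$. So the equation $A=Y+XE^\top Y$ says that $r_{ij}=X_{ij}Y_{aj}$ at a cell below a pivot $(a,j)$, and that $r_{ij}=Y_{ij}$ at every other cell. This proves the equation and, by induction along $\preceq$, the converse. The support conditions make $L$ and $U$ triangular and non-singular, and give $EU=Y$.
\qed
\end{proof}

Corresponding leading submatrices of $A$ and $E$ have equal rank, so $E$ is unique. If all leading principal minors of $A$ are non-zero, we call $A$ \emph{strongly regular}. This is equivalent to $E=\Id$, and then $A=(\Id+X)Y$ is the LU decomposition.

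\subsection{The online model}

\begin{definition}
A \emph{sweep} is an integer function $\tau$ on the cells that is non-decreasing with respect to $\preceq$. In \emph{round} $t$, the entries with $\tau(i,j)=t$ are revealed. A \emph{period} is an interval of rounds.
\end{definition}

In \emph{online Bruhat decomposition}, the values $E_{ij}$, $X_{ij}$, $Y_{ij}$ must be reported in round $\tau(i,j)$. Direct evaluation of \eqref{e-res} does this at cost $O(n^3)$. We prove our lower bounds for two easier problems:
\begin{itemize}
\item the \emph{pivot problem}, where only $E_{ij}$ is reported;
\item the \emph{LU problem}, where only strongly regular inputs are admissible.
\end{itemize}
The pivot problem does not depend on how the triangular factors are normalised.

A \emph{computation tree} for $\tau$ is a finite tree whose paths are divided into rounds. A node reads a revealed entry, loads a constant from $K$, performs an arithmetic operation, or branches on whether a value is zero. Reported bits are determined by the path so far, and reported field elements are values of nodes. No admissible input may cause a division by zero. Let $\Cp(\tau)$ and $\Cl(\tau)$ be the least worst-case numbers of multiplications and divisions in trees for the two problems.

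\subsection{Rectangular matrix multiplication}

Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix over $K$, and let $\omega=\omega(1,1,1)$. For real $h,k,l\ge1$, put
\[
M(h,k,l)=2^{\omega(\log h,\log k,\log l)}.
\]
We write $\langle h,k,l\rangle$ for the tensor of the $h\times k$ by $k\times l$ product. The function $\omega(a,b,c)$ is homogeneous, and is also the exponent of the rank and border rank of these tensors. We use the following known facts \cite{LR,Sch,Str87}.
\begin{description}
\item[(M1)] For $h,k,l\le n$, the product $\langle h,k,l\rangle$ costs $O(n^\varepsilon M(h,k,l))$.
\item[(M2)] $M$ is symmetric and non-decreasing, $kl\le M(h,k,l)\le hkl$, and $M(n,n,n)=n^\omega$. For $x\ge1$, we have $M(xh,k,l)\le xM(h,k,l)$.
\item[(M3)] A direct sum of $N$ copies of $\langle h,k,l\rangle$ has border rank at least $N\,M(h,k,l)$.
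\item[(M4)] For $x\ge1$, we have $M(xh,xk,xl)\ge x^2M(h,k,l)$.
\end{description}
The bound in (M1) is uniform, because rounding the three exponents up to multiples of $\varepsilon/4$ leaves finitely many formats. Fact (M3) is the rectangular asymptotic sum inequality. For (M4), recall that $\langle x,x,x\rangle$ degenerates to at least $3x^2/4$ independent scalar products \cite{Str87}. By (M3), the border rank of $\langle xh,xk,xl\rangle$ is then at least $\frac34x^2M(h,k,l)$. Passing to high powers removes the constant and the rounding to integers.

\begin{lemma}\label{l-count}
Let $1\le h,k,l,f\le n$ and $N\le n^2\min\bigl(\frac1{hk},\frac1{hl},\frac f{kl}\bigr)$. Then
\[
N\,M(h,k,l)\le f\,M(n/f,n,n).
\]
\end{lemma}
\begin{proof}
Put $x=\min(fh,k,l)$, so that $Nhkl\le n^2x$. If $x\le f$, the left side is at most $n^2f$, and (M2) gives the claim. Otherwise, (M2) and (M4) give
\[
M(h,k,l)\le\frac{fhkl}{x^3}\,M(x/f,x,x)\le\frac{fhkl}{xn^2}\,M(n/f,n,n),
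\]
and we multiply by $N$.
\qed
\end{proof}

\section{Strip-recursive algorithm}\label{s-strip}

We begin with the antidiagonal sweep, where the method is simplest. A term is \emph{ready} once both its factor cells have been processed. Each cell has an accumulator for its terms, which can be filled before the entry itself is revealed.

\subsection{Recursive scheme}

A call receives a strip $\sigma$ of $w$ consecutive antidiagonals, where $w$ is a power of two. On entry, the accumulators in $\sigma$ hold exactly the terms that were ready before $\sigma$. If $w=1$, these are all the terms, and we read and process the antidiagonal. Otherwise, we split $\sigma$ into halves $\sigma_1$, $\sigma_2$.

\paragraph{1. Reduction of $\sigma_1$} We make a recursive call on $\sigma_1$.

\paragraph{2. Update of $\sigma_2$} Let $X_0$, $Y_0$ be the restrictions of $X$, $Y$ to the cells before $\sigma$, and let $X_1$, $Y_1$ be their restrictions to $\sigma_1$, all padded with zeros. Let $E_*$ hold the pivots found so far. To each accumulator in $\sigma_2$, we add the corresponding entry of
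\begin{equation}\label{e-upd}
X_1\cdot\bigl(E_*^\top(Y_0+Y_1)\bigr)+\bigl(X_0E_*^\top\bigr)\cdot Y_1.
\end{equation}
This entry is the sum of the terms that became ready during $\sigma_1$.

\paragraph{3. Reduction of $\sigma_2$} The entry condition now holds for $\sigma_2$, and we make a recursive call on it.

\subsection{Cost analysis}

\begin{theorem}\label{t-strip}
Suppose that $n\times n$ matrices over $K$ can be multiplied at cost $O(n^\theta)$, where $\theta>2$. Then online Bruhat decomposition by antidiagonals costs $O(n^\theta)$. So does the LU problem in Crout's order.
\end{theorem}
\begin{proof}
Multiplication by $E_*^\top$ only moves entries. Within $w$ consecutive rows, the strip occupies at most $2w$ columns. In these rows, the required entries of the first product in \eqref{e-upd} therefore come from one $w\times2w$ by $2w\times2w$ product. The second product is treated by columns in the same way. The initial call has $w<4n$, and the cost satisfies
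\[
W(w)=2W(w/2)+O(nw^{\theta-1}),\qquad W(1)=O(n).
\]
Hence $W(w)=O(nw^{\theta-1})=O(n^\theta)$.

The second claim is ordinary recursive LU decomposition. Since $E=\Id$, both factors of a term $X_{ia}Y_{aj}$ are found in round $a$. Updating $w/2$ rounds by the preceding $w/2$ rounds takes two products with dimensions at most $w$, $w$, $n$, which gives the same recurrence.
\qed
\end{proof}

\section{Window-recursive algorithm}

For a general sweep, the products in \eqref{e-upd} have irregular shapes, and we do not know in advance which of their entries will be needed. We cut them into rectangular jobs of doubling sizes, and execute a job only on demand.

\subsection{Recursive scheme}

A \emph{dyadic interval} is a set of integers $(q2^e,(q+1)2^e]$. Any two distinct positive integers lie in different halves of exactly one dyadic interval. We use only lengths below twice the range of the indices, and ignore indices outside that range.

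\paragraph{1. Windows} Number the cells by increasing $\tau$, breaking ties by $i+j$ and then by $i$. This order extends $\preceq$, and we process the cells in it. A \emph{window} $\sigma$ is the set of cells whose numbers lie in a dyadic interval of length at least two. Its halves are $\sigma_1$, $\sigma_2$, and $X_0$, $X_1$, $Y_0$, $Y_1$ are defined as before.

Each term has a unique window in which the later factor cell lies in $\sigma_1$ and the target lies in $\sigma_2$. The term $X_{ib}Y_{aj}$ has \emph{row type} if $(i,b)\in\sigma_1$, and \emph{column type} otherwise. The two types correspond to the two products in \eqref{e-upd}.

\paragraph{2. Boxes} A \emph{box} $Q$ is a product of a dyadic interval of rows and a dyadic interval of columns, each of length at least two. Halving them, after row $\rho$ and after column $\kappa$, gives four quadrants. Each term has a unique box in which its pivot lies in the upper-left quadrant and its target lies in the lower-right quadrant.

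\paragraph{3. Jobs} Fix $\sigma$ and $Q$. List the pivots in the upper-left quadrant of $Q$ from right to left as $(a_1,b_1),(a_2,b_2),\dots$. Let $h,k,l$ be powers of two, with $k$ at most the length of this list. Let $i_k$ be the first row after $\rho$ such that the cell $(i_k,b_k)$ does not precede $\sigma$. If there is no such row, there is no job. Otherwise, the \emph{row job} $(\sigma,Q,h,k,l)$ computes the sums
\[
\sum_{k\le\nu<2k}(X_1)_{i,b_\nu}(Y_0+Y_1)_{a_\nu,j},
\]
omitting indices $\nu$ beyond the end of the list. Its targets are the cells $(i,j)$ of the lower-right quadrant with
\[
h\le i-i_k+1<2h,\qquad l\le j-\kappa<2l.
\]
This is a matrix product with dimensions at most $h$, $k$, $l$.

\emph{Column jobs} are defined symmetrically. The pivots are listed from bottom to top, and $j_k$ is the first column after $\kappa$ such that $(a_k,j_k)$ does not precede $\sigma$. The summands are $(X_0)_{i,b_\nu}(Y_1)_{a_\nu,j}$, and the targets satisfy $h\le j-j_k+1<2h$ and $l\le i-\rho<2l$.

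\paragraph{Summary} To process a cell, consider every job that has this cell as a target and whose window contains it in the second half. Execute those that have not been executed yet, and store their results. Subtract the entries of all these jobs at this cell from the input entry, and continue as in Section~3.1.

To see that this gives the residual, fix $\sigma$, $Q$, $k$, and a cell $(i,j)\in\sigma_2$ in the lower-right quadrant. Consider its terms of row type with this window and box, and with $k\le\nu<2k$. If $(i,b_k)$ precedes $\sigma$, then so does $(i,b_\nu)$, and there are no such terms. Otherwise $i\ge i_k$, and exactly one pair $h,l$ gives a job with target $(i,j)$. That job computes their sum. Column type is symmetric, so every term is counted once.

When a job is executed, $\sigma_1$ and the upper-left quadrant of $Q$ have already been processed. Thus the algorithm uses no information about later rounds, not even their shapes.

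\subsection{Cost analysis}

From now on, ``job'' means an executed job. The \emph{core} of a row job is the triple
\[
I=[i_k,i_k+h-1],\qquad \Pi=\{(a_1,b_1),\dots,(a_k,b_k)\},\qquad J=[\kappa+1,\kappa+l].
\]
For a column job, $\Pi$ again consists of the first $k$ pivots of the list, and we take $I=[\rho+1,\rho+l]$ and $J=[j_k,j_k+h-1]$. In this subsection, we argue for row jobs; column jobs are symmetric.

\begin{lemma}\label{l-core}
For a row job, $I\times J$ lies in the lower-right quadrant of $Q$. The cells of $I\times J$, and the cells $(i,b)$ with $i\in I$ and $(a,b)\in\Pi$, all lie in $\sigma\cap Q$.
\end{lemma}
\begin{proof}
The job was executed for some target $c\in\sigma_2$. All the cells in question lie between $(i_k,b_k)$ and $c$ in the order $\preceq$. Both of these cells are in the lower half of $Q$, and $(i_k,b_k)$ does not precede $\sigma$.
\qed
\end{proof}

A \emph{class} consists of the jobs with a given type, dyadic window length, pair of dyadic box side lengths, and $h,k,l$. There are $O(\log^6n)$ classes. Within a class, distinct boxes are disjoint, and distinct jobs have disjoint sets $\sigma\cap Q$. By Lemma~\ref{l-core}, and since there are at most $n$ pivots, a class has
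\begin{equation}\label{e-class}
\text{at most }\min\Bigl(\frac{n^2}{hk},\frac{n^2}{hl}\Bigr)\text{ jobs, in at most }\frac nk\text{ boxes.}
\end{equation}

\begin{definition}
A family of $N$ jobs from one class is \emph{separated} if there are pairwise disjoint periods such that the window of each job is revealed within one of them, and jobs in the same period have different boxes. Its \emph{weight} is $N\,M(h,k,l)$.
\end{definition}

\begin{lemma}\label{l-sep}
The algorithm costs $O(n^\varepsilon(n^\omega+\Phi))$, where $\Phi$ is the largest weight of a separated family.
\end{lemma}
\begin{proof}
Each cell collects entries from $O(\log^4n)$ jobs. By (M1), applied with $\varepsilon/2$, it is enough to show that the sum of $M(h,k,l)$ over one class is at most $2n^\omega+3\Phi$.

Call a window \emph{plain} if it lies in one round, and \emph{mixed} otherwise. Number the mixed windows of the given length consecutively. Since $\tau$ increases strictly inside each of them, those with odd numbers span disjoint periods, and so do those with even numbers. Thus the jobs with mixed windows form two separated families. Among the jobs with plain windows, the earliest job for each round and box gives a third separated family. Call the remaining jobs \emph{repeated}.

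Fix a box, and order its jobs by their windows. Let $i$ and $i'$ be the first rows of the cores of two consecutive jobs. By Lemma~\ref{l-core}, both $(i,\kappa+1)$ and $(i,\kappa+l)$ precede $(i',\kappa+1)$. In particular, $i'>i$. If the later job is repeated, these cells belong to the same round, and the tie-breaking rule gives $i+\kappa+l\le i'+\kappa+1$. Then $i'-i\ge\max(1,l-1)\ge l/2$.

So each box has at most $2n/l$ repeated jobs, and the class has at most $2n^2/(kl)$. By \eqref{e-class} and Lemma~\ref{l-count} with $f=1$, they contribute at most $2n^\omega$.
\qed
\end{proof}

The following parameter measures how close a sweep comes, anywhere in the matrix, to advancing by single rows or columns.

\begin{definition}
For an interval $G$ of columns, let $\chi(G)$ be the largest number of rows $i$ whose periods $[\tau(i,\min G),\tau(i,\max G)]$ are pairwise disjoint. Define $\chi(G)$ symmetrically for an interval of rows. The \emph{skew} of $\tau$ is the maximum of $|G|\chi(G)/n$ over intervals of both kinds. It lies between $1$ and $n$.
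\end{definition}

\begin{theorem}\label{t-skew}
Over any field, the window-recursive algorithm on a sweep of skew $f$ costs
\[
O\bigl(n^\varepsilon f\,M(n/f,n,n)\bigr)=O\bigl(n^{\omega+\varepsilon}f^{3-\omega}\bigr).
\]
\end{theorem}
\begin{proof}
In a separated family, the jobs with a given box share the interval $J$ and lie in disjoint periods. By Lemma~\ref{l-core}, there are at most $\chi(J)\le nf/l$ of them. By \eqref{e-class}, the size of the family satisfies the hypothesis of Lemma~\ref{l-count}, so $\Phi\le fM(n/f,n,n)$. Finally, (M2) gives $n^\omega\le fM(n/f,n,n)\le f^3(n/f)^\omega$.
\qed
\end{proof}

\section{Lower bounds}

In this section, $K$ is algebraically closed of characteristic zero. We show that every computation tree must pay for the cores of a separated family.

\subsection{The cost of one period}

\begin{definition}\label{d-pat}
Let $E$ be a subpermutation matrix and $T$ a period. A \emph{pattern} for $E$ in $T$ is a list of $N$ triples $(I_q,\Pi_q,J_q)$, each consisting of $h$ rows, $k$ pivots of $E$ and $l$ columns, such that:
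\begin{enumerate}
\item[(a)] the sets $\Pi_q$ are pairwise disjoint, and the sets $I_q\times J_q$ are pairwise disjoint and revealed during $T$;
\item[(b)] whenever $i\in I_q$, $(a,b)\in\Pi_q$ and $j\in J_q$, the cell $(i,b)$ is lower and the cell $(a,j)$ is upper;
\item[(c)] all these cells $(i,b)$ are revealed during $T$, or all these cells $(a,j)$ are.
\end{enumerate}
The pattern is \emph{null} if every cell of $Z=\bigcup_qI_q\times J_q$ is null.
\end{definition}

\begin{lemma}\label{l-low}
Fix a subpermutation matrix $E$ and a computation tree, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] the tree solves the pivot problem, either for all matrices or, if $E$ is a permutation matrix, for all non-singular matrices;
\item[(ii)] the tree solves the LU problem, and $E=\Id$.
\end{enumerate}
Then some admissible input has the following property. For every period $T$ and every pattern for $E$ in $T$, required to be null in case (i), the tree performs at least $\frac12N\,M(h,k,l)$ multiplications and divisions during $T$.
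\end{lemma}

The idea is to differentiate the computation twice and recover the products in the pattern. The tested functions may vanish to high order, so we first move to a nearby point where their Jacobian is non-zero.

\begin{proof}
Put indeterminates in the lower cells of $X$ and the upper cells of $Y$, and call their list $v$. Let $F=K(v)$ and $A(v)=Y+XE^\top Y$. By Lemma~\ref{l-rec}, every specialisation with non-zero values at the pivots is admissible and has pivot matrix $E$. Run the tree on $A(v)$ over $F$. A non-empty Zariski-open set of specialisations follows the resulting path. We take one of them as the required input.

Fix a pattern in $T$, and consider the path up to the end of $T$. Form $A(v,z)$ by adding a new indeterminate $z_c$ to the entry of $A(v)$ at each cell $c\in Z$. Execute the instructions of the path on $A(v,z)$, ignoring the outcomes of the tests. No divisor vanishes at $z=0$, so all values lie in the local ring $\mathcal O=F[z]_{(z)}$.

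Let $p_1,p_2,\dots\in\mathcal O$ be the values at those tests where the path takes the branch ``zero''. In case (ii), also include the difference between each reported value and the corresponding entry of $X$ or $Y$. All these functions vanish at $z=0$.

\paragraph{1. The zero $z=0$ is isolated.}
Choose $d\in K[v,z]$, with $d(v,0)$ not identically zero, such that the following are non-zero wherever $d\ne0$:
\begin{itemize}
\item all denominators and divisors, and all values tested with the outcome ``non-zero'';
\item the variables at the pivots, and the minors of $A(v,z)$ required for admissibility.
\end{itemize}
Take a point $(v,z)$ over $K$ at which $d\ne0$ and all the $p_s$ vanish. The input $A(v,z)$ is admissible and follows the path. Up to the end of $T$, its correct reports therefore equal those of $A(v)$.

This forces $z=0$. Otherwise, take a $\preceq$-minimal cell $c$ with $z_c\ne0$. The recurrence is unchanged at all cells $c'\prec c$, and the residual at $c$ changes by $z_c$. In case (i), the null cell $c$ becomes a pivot. In case (ii), the value reported at $c$ changes. Both are contradictions.

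By the Nullstellensatz, a power of each $dz_c$ lies in the ideal generated by the numerators of the $p_s$. Since $d$ is a unit of $\mathcal O$, the $p_s$ generate an ideal of $\mathcal O$ whose radical is $(z)$.

\paragraph{2. A nearby regular point.}
As $K$ is infinite, prime avoidance gives $|Z|$ $K$-linear combinations $g=(g_c)_{c\in Z}$ of the $p_s$ that form a system of parameters of $\mathcal O$. Then $F[[g]]$ is a power series ring, and $F[[z]]$ is a finite module over it \cite{Mat}. In particular, the $g_c$ are algebraically independent over $F$. In characteristic zero, this gives
\[
\Delta=\det(\partial g/\partial z)\ne0.
\]
Being integral over $F[[g]]$, the element $\Delta$ divides a non-zero series $\Psi(g)\in F[[g]]$ in $F[[z]]$. Choose $\lambda\in K^Z$ at which the lowest homogeneous part of $\Psi$ is non-zero.

Let $\mathcal P$ be the algebraically closed field of Puiseux series in $\xi$ over the algebraic closure $\overline F$. The substitution $g\mapsto\xi\lambda$ is a homomorphism $F[[g]]\to\mathcal P$. It extends to the integral extension $F[[z]]$. The image is integral over $F[[\xi]]$, so it consists of series of non-negative order. The elements with image of positive order form a prime ideal containing $g$, which must be $(z)$. Thus the image $\zeta$ of $z$ has entries of positive order (possibly zero series), and
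\begin{equation}\label{e-zeta}
g(v,\zeta)=\xi\lambda,\qquad\Delta(v,\zeta)\ne0.
\end{equation}
For $w\in\mathcal O$, write $\bar w=w(v,\zeta)\in\mathcal P$.

\paragraph{3. Second derivatives.}
The partial derivatives with respect to $v$ extend to $\overline F$, and then coefficientwise to $\mathcal P$. They annihilate $K$ and $\xi$, and do not lower the order of a series. For $u\in\mathcal P$, let $Du$ be the column of its derivatives with respect to the variables $X_{ib}$ occurring in (b). Let $D'u$ be the column of its derivatives with respect to the variables $Y_{aj}$ occurring in (b). Let $Hu$ be the matrix of mixed second derivatives, with one variable of each kind. Then
\begin{equation}\label{e-leib}
H(uw)=u\,Hw+w\,Hu+(Du)(D'w)^\top+(Dw)(D'u)^\top.
\end{equation}

An entry of $A(v)$ at a cell $c$ involves only variables at cells $\preceq c$. By (a) and (c), the values computed before $T$ involve no $z_c$ and are independent of one of the two kinds of variables. Hence $H$ annihilates them.

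Suppose that the path has $\mu$ multiplications and divisions during $T$. Each is a relation of the form $uw=w'$, and contributes two matrices of rank at most one to \eqref{e-leib}. Let $R$ be the $\mathcal P$-span of these $2\mu$ matrices, and put $S_c=H(A(v)_c+\zeta_c)$. We claim that every value $w$ on the path satisfies
\begin{equation}\label{e-chain}
H\bar w\equiv\sum_{c\in Z}\frac{\partial w}{\partial z_c}(v,\zeta)\,S_c\pmod R.
\end{equation}
Both sides vanish for constants and for values computed before $T$. For an input entry in $Z$, the claim is the definition of $S_c$. For an input entry outside $Z$, both sides vanish: if both variables of a monomial $X_{ib}Y_{aj}$ of $A(v)$ occur in (b), then its pivot lies in a unique $\Pi_q$, and $(i,j)\in I_q\times J_q$. Sums and differences preserve \eqref{e-chain}, and by \eqref{e-leib} so do products and quotients. This proves the claim.

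Equation \eqref{e-chain} also holds for the variables in $v$, with both sides zero. So it holds for each $g_c$. By \eqref{e-zeta}, we have $H\bar g_c=0$, and the Jacobian matrix is invertible. Therefore $S_c\in R$ for all $c$, and the tensor with slices $S_c$ has rank at most $2\mu$ over $\mathcal P$.

The entries of $H\zeta_c$ have positive order. The constant term of this tensor thus has slices $H(A(v)_c)$. By (a) and (b), it is the direct sum of $N$ copies of $\langle h,k,l\rangle$. Every polynomial over $K$ that vanishes on tensors of rank at most $2\mu$ vanishes on $(S_c)$, and hence on its constant term. So the direct sum has border rank at most $2\mu$, and (M3) completes the proof.
\qed
\end{proof}

The input in Lemma~\ref{l-low} does not depend on the period. Consequently, for a fixed $E$, the bounds for disjoint periods add up.

\subsection{Optimality on every sweep}

\begin{theorem}\label{t-opt}
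Let $K$ be algebraically closed of characteristic zero. On every sweep $\tau$, the window-recursive algorithm computes the online Bruhat decomposition of any matrix at cost $O(n^\varepsilon\Cp(\tau))$. On strongly regular matrices, its cost is also $O(n^\varepsilon\Cl(\tau))$.
\end{theorem}
\begin{proof}
We bound the two summands in Lemma~\ref{l-sep}. Let $m=\lfloor n/2\rfloor$, let $\Pi$ consist of the first $m$ diagonal cells, and put $I=J=(m,2m]$. In the period of all rounds, this triple is a pattern for $\Id$, and a null pattern for the subpermutation matrix with pivots $\Pi$. So both $\Cp(\tau)$ and $\Cl(\tau)$ are at least $m^\omega/2$.

Now take any input and a separated family of weight $\Phi$. Let $E'$ be the subpermutation matrix that keeps only the pivots occurring in the cores of this family. All boxes of the family belong to one dyadic grid. The pivots of $E'$ lie in the first halves of its row and column intervals, whereas the sets $I$, $J$ of the cores lie in second halves. Thus no row in any $I$, and no column in any $J$, contains a pivot of $E'$.

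For a core with $i\in I$, $(a,b)\in\Pi$ and $j\in J$, it follows that $(i,b)$ is lower, $(a,j)$ is upper and $(i,j)$ is null with respect to $E'$. The jobs in one period have disjoint boxes. Together with Lemma~\ref{l-core} and its version for column jobs, this shows that their cores form a null pattern for $E'$. Adding the bounds of Lemma~\ref{l-low} over the periods gives $\Cp(\tau)\ge\Phi/2$.

If the input is strongly regular, all its pivots are diagonal. The same cores then form patterns for $\Id$, so $\Cl(\tau)\ge\Phi/2$.
\qed
\end{proof}

In particular, on every sweep, locating the pivots deterministically is as hard in the worst case as computing the whole decomposition, up to a factor $O(n^\varepsilon)$.

\subsection{Particular sweeps}

\begin{theorem}\label{t-crit}
Let $K$ be algebraically closed of characteristic zero. On a sweep of skew $f$, a computation tree for the pivot problem needs at least $\frac12\lfloor f/3\rfloor^3$ multiplications and divisions, even if the input is promised to be non-singular. Consequently, a sequence of sweeps admits deterministic online Bruhat decomposition at cost $O(n^{3-\delta})$ for some $\delta>0$ if and only if its skew is $O(n^{1-\delta'})$ for some $\delta'>0$.
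\end{theorem}
\begin{proof}
Let $q=\lfloor f/3\rfloor\ge1$, and suppose that the skew is attained on an interval $G$ of columns. Both $|G|$ and $\chi(G)$ are at least $f$. Choose $3q$ columns of $G$, and $3q$ rows whose periods on $G$ are disjoint. Split them, in order, into groups $G_1,G_2,G_3$ and $R_1,R_2,R_3$ of size $q$.

Take a permutation matrix $E$ that matches $R_1$ with $G_1$, $R_2$ with $G_3$, and $R_3$ with $G_2$. Let $\Pi$ be its set of pivots in $R_1\times G_1$. The cells of $R_2\times G_1$ are lower, those of $R_1\times G_2$ are upper, and those of $R_2\times G_2$ are null. For each $i\in R_2$, the triple $(\{i\},\Pi,G_2)$ is therefore a null pattern in the period of row $i$. Since $M(1,q,q)=q^2$, Lemma~\ref{l-low} gives the bound.

If the skew is attained on an interval of rows, choose the rows in that interval and the columns with disjoint periods. Then use the triples $(R_2,\Pi,\{j\})$ for $j\in G_2$. The last claim follows from this bound, Theorem~\ref{t-skew} and $\omega<3$.
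\qed
\end{proof}

The row and column sweeps have skew $n$. In the bordering sweep, the lower-left quarter of the matrix arrives row by row, and in Crout's order the upper-right quarter does. So both have skew $\Omega(n)$, and on all four sweeps Bruhat decomposition costs $\Theta(n^3)$.

For the LU problem, let $q=\lfloor n/3\rfloor$ and let $\Pi$ consist of the first $q$ diagonal cells. The triples $(\{i\},\Pi,(q,2q])$ for $2q<i\le3q$ give $\Cl=\Omega(n^3)$ for the row and bordering sweeps. Their transposes do the same for the column sweep. In Crout's order, however, the LU problem has exponent $\omega$ by Theorem~\ref{t-strip}.

\begin{theorem}\label{t-slope}
Let $K$ be algebraically closed of characteristic zero, and let $\tau(i,j)=si+j$ for an integer $1\le s\le n$. Then $\Cp(\tau)$ and $\Cl(\tau)$ are $\Omega(sM(n/s,n,n))$, and the window-recursive algorithm costs $O(n^\varepsilon sM(n/s,n,n))$.
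\end{theorem}
\begin{proof}
On an interval $G$ of columns, rows with disjoint periods are at least $|G|/s$ apart. On an interval $G$ of rows, columns with disjoint periods are at least $|G|$ apart. So the skew is at most $s+1\le2s$, and the upper bound follows from Theorem~\ref{t-skew} and (M2).

For the lower bound, take $m$, $\Pi$, $J$ as at the start of the proof of Theorem~\ref{t-opt}, and let $h=\lceil m/s\rceil$. Cut the rows $(m,2m]$ into $\Omega(s)$ consecutive groups of $h$ rows, discarding any remainder. If a group $I$ starts at row $i$, its first $2m$ columns are revealed in the period $(si,s(i+3h)]$. Taking every third group gives triples $(I,\Pi,J)$ in disjoint periods. They are patterns for $\Id$, and null patterns for the matrix with pivots $\Pi$. Each costs at least $\frac12M(h,m,m)=\Omega(M(n/s,n,n))$.
\qed
\end{proof}

For $s=\lceil n^\gamma\rceil$, the exponent is therefore $\gamma+\omega(1-\gamma,1,1)$. Since $\omega(0.321,1,1)=2$ \cite{VXXZ}, it equals $2+\gamma$ for $0.679\le\gamma\le1$. The bound announced in \cite{OAI} would extend this range to $\gamma\ge0.535$.

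\begin{remark}
Lemma~\ref{l-low} uses the correctness of the tree only to deduce $z=0$ in step~1. Consider the column sweep, with $m$, $\Pi$ as above, the matrix with pivots $\Pi$, and the triples $((m,2m],\Pi,\{j\})$ for $m<j\le2m$. Here a non-zero $z$ raises the rank of the revealed columns. So a deterministic tree that reports only this rank already needs $\Omega(n^3)$ operations. The randomised algorithm of \cite{BNS} has exponent $\omega$, which shows that determinism is essential to the argument.
\end{remark}

\section{Conclusion}

We have given two algorithms for online Bruhat decomposition. The strip-recursive algorithm handles the antidiagonal sweep at the cost of matrix multiplication. The window-recursive algorithm handles every sweep. Over algebraically closed fields of characteristic zero, its worst-case cost on each sweep is optimal among deterministic computation trees, up to a factor $O(n^\varepsilon)$. In this model, the antidiagonal sweep of \cite{ET} keeps the exponent $\omega$, whereas the row, column, bordering and Crout sweeps all force cubic cost. We have not determined the cost of a general sweep for randomised algorithms or in positive characteristic.

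\end{document}
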